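\documentclass[preprint,11pt]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\T}{\mathcal T}
\newcommand{\Jos}{J^{\rm os}}
\newcommand{\Jopt}{J^{\rm opt}}

\begin{document}
\begin{frontmatter}

\title{The Price of Myopia in Sparse Control of Time-Varying Affine Opinion Networks: Worst-Case Bounds and Competitive Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Sparse one-step-ahead optimal control (OSAOC) applies one amplitude, with effort penalty \(\gamma\), to at most \(r\) of \(N\) target agents and ignores the future. We compare its cumulative cost with that of the best schedule chosen in hindsight. For fixed \(r\) and \(\gamma\), the worst-case ratio over time-varying substochastic affine networks is \(\Theta(\kappa^2N)\), where \(\kappa\) bounds the imbalance of influence among the targets. No deterministic controller with finite preview has a smaller order. For \(\kappa=1\), which includes doubly stochastic networks, neither does a randomized one, nor, unless \(\mathrm P=\mathrm{NP}\), a polynomial-time planner that knows the entire future. For \(\kappa=1\), fixed \(\gamma\), \(r\to\infty\) and \(r\ln r=o(N)\), the ratio is \((1+o(1))N/\gamma\), and this constant is optimal among deterministic finite-preview controllers.

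If all \(n\) agents are targets, the matrices are doubly substochastic and the goal is invariant, the worst-case ratio at fixed \(\gamma\) is \(\Theta(\sqrt{n/r}+\ln\ln n)\) for all budgets. Every causal controller incurs the square-root term. For competing players on doubly substochastic networks, with fixed budgets and penalties and at most \(N\) targets each, every sequence of stage equilibria costs \(O(N)\) times the full-horizon social optimum, for any number of players.
\end{abstract}
\end{frontmatter}

\section{Introduction}

An external actor who influences a DeGroot \cite{DeGroot} or Friedkin--Johnsen (FJ) \cite{FJ} network pays for tracking error and effort over many updates. One-step-ahead optimal control (OSAOC) \cite{Book,GB24} replaces this long problem by a sequence of short ones. How much the replacement loses is a basic question about the method. Liu, Mazalov, and Gao \cite{LMG}, for example, compare OSAOC with feedback strategies in a two-player opinion game.

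The question is harder when only a few agents can be reached at a time. Gentil and Bhaya \cite{GB} consider
\[
 x(k+1)=F(k)x(k)+h(k)+b(k)u(k),
\]
where the binary vector \(b(k)\) selects at most \(r\) of \(N\) targets and the scalar \(u(k)\) costs \(\gamma u(k)^2\). They solve the one-step problem by sorting and show that its multiplayer version is a potential game, extending their fixed-direction study \cite{GBFJ}. Their optimality and welfare results compare actions at one frozen state. They do not compare a closed-loop run with the best multistep schedule. We call the ratio of these two costs the \emph{price of myopia}.

Our main finding is that, for fixed budget and penalty on doubly stochastic time-varying networks, the sorting rule already has the best attainable worst-case order. A finite prediction horizon does not improve it, even with unlimited computation. Unless \(\mathrm P=\mathrm{NP}\), polynomial-time computation does not improve it, even with unlimited foresight.

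Two lines of work are closest. Competitive control gives bounded ratios for invertible input matrices \cite{GW}, for disturbances entering through the input \cite{Shi}, and for known linear--quadratic models \cite{GH}. Under uniform controllability and strongly convex costs, the ratio of predictive control tends to one exponentially in the preview \cite{Lin}. These results have no combinatorial input constraint. Sparse scheduling, surveyed in \cite{Survey}, offers Gramian approximations \cite{Siami} and model-dependent greedy guarantees \cite{Chamon,Nishida} for known dynamics. Inapproximability is known for static actuator and sensor selection \cite{Olshevsky,Ye}. We know of no earlier matching bounds for cumulative tracking cost under a per-step budget. Greedy actions are also known to be instantaneously optimal in alignment models \cite{Caponigro}, and exactly optimal in a recommendation model without a budget or effort cost \cite{Grunter}.

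The contributions are as follows.
\begin{enumerate}
\item \textbf{A full-horizon guarantee.}
For substochastic \(F(k)\) and fixed \(r,\gamma\), the price of myopia is \(O(\kappa^2N)\), where \(\kappa\) is the influence imbalance of Definition~\ref{def:kappa}. For given \(\kappa\), the bound does not depend on the horizon, network size, affine terms or goals, and needs no connectivity (Theorem~\ref{thm:upper}).

\item \textbf{Matching limits on foresight and computation.}
This order is optimal for deterministic controllers with any finite preview. For \(\kappa=1\), fixed \(\gamma\), \(r\to\infty\) and \(r\ln r=o(N)\), so is the leading constant (Corollary~\ref{cor:sharp}). For \(\kappa=1\) and fixed \(r,\gamma\), the order is also optimal for randomized finite-preview controllers and, unless \(\mathrm P=\mathrm{NP}\), for polynomial-time planners (Theorem~\ref{thm:hard}).

\item \textbf{The exact order under full targeting.}
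With all \(n\) agents targeted, doubly substochastic matrices, an invariant goal and fixed \(\gamma\), the worst-case price is \(\Theta(\sqrt{n/r}+\ln\ln n)\) (Corollary~\ref{cor:full}).

\item \textbf{A dynamic price of anarchy.}
For \(\kappa=1\) and fixed budgets and penalties, myopia and selfishness together lose a factor \(O(N)\), for any number of players with at most \(N\) targets each (Theorem~\ref{thm:game}).
\end{enumerate}

Section~\ref{sec:model} sets up the problem. Sections~\ref{sec:general} and~\ref{sec:full} treat general and full target sets, and Section~\ref{sec:game} treats the game.

\section{Sparse OSAOC and the Full-Horizon Benchmark}
\label{sec:model}

An \emph{instance} consists of a horizon \(K\), an initial state \(x(0)\in\mathbb R^n\), a target set \(\T\) of size \(N\), and data \(F(k),h(k),g(k)\) for \(0\le k<K\). The affine terms \(h(k)\) and goals \(g(k)\) are arbitrary. Each \(F(k)\) is \emph{substochastic}: nonnegative, with row sums at most one. It is \emph{doubly substochastic} if its column sums are also at most one. DeGroot dynamics have \(F(k)=W(k)\) row-stochastic and \(h(k)=0\). FJ dynamics have \(F(k)=\Lambda W(k)\) and \(h(k)=(I-\Lambda)s\), with a diagonal matrix \(\Lambda\) of susceptibilities in \([0,1]\) and innate opinions \(s\).

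Fix \(1\le r\le N\) and \(\gamma>0\). A \emph{schedule} chooses at step \(k\) a set \(S_k\subseteq\T\) with \(|S_k|\le r\) and an amplitude \(u_k\in\mathbb R\). We say that it \emph{touches} the agents in \(S_k\). With \(b_k\) the indicator of \(S_k\),
\begin{equation}
 x(k+1)=F(k)x(k)+h(k)+v_k,\qquad v_k=b_ku_k .
 \label{eq:dyn}
\end{equation}
Let \(P\) be the coordinate projector onto \(\T\). The free and controlled errors are
\[
 f_k:=P\bigl(F(k)x(k)+h(k)-g(k)\bigr),\qquad e_k:=f_k+v_k .
\]
With \(\|\cdot\|\) the Euclidean norm, the costs are
\[
 J_k:=\|e_k\|^2+\gamma u_k^2,\qquad J:=\sum_{k=0}^{K-1}J_k .
\]
Let \(\Jopt\) be the minimum of \(J\) over all schedules. Sparse OSAOC minimizes \(J_k\) at each step, and \(\Jos\) denotes its total cost. All upper bounds hold for every way of breaking ties.

A \emph{controller with preview \(H\)} chooses \((S_k,u_k)\) knowing \(K\), \(\T\), \(x(0)\), its own past actions, and the data up to time \(k+H\). Its computation is unrestricted. It is \emph{causal} if \(H=0\), as sparse OSAOC is. A \emph{planner} is a deterministic polynomial-time algorithm that reads a whole rational instance, with all matrices listed, and returns a rational schedule. The \emph{ratio} of a controller or planner on a class of instances is the least \(\rho\) such that \(\mathbb EJ\le\rho\Jopt\) on every instance of the class. The expectation is over the controller's own randomness, if any.

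\subsection{One-Step Estimates}

For \(f\) supported in \(\T\), put
\[
 V(f):=\max_{S\subseteq\T,\ |S|\le r}\frac{\bigl(\sum_{i\in S}f_i\bigr)^2}{|S|+\gamma},
 \qquad V_k:=V(f_k).
\]
As shown in \cite{GB}, OSAOC selects a maximizing set and the amplitude \(u_k=-b_k^\top f_k/(|S_k|+\gamma)\). Consequently
\begin{equation}
\begin{gathered}
 V_k=(|S_k|+\gamma)u_k^2\ge\|v_k\|^2,\qquad J_k=\|f_k\|^2-V_k,\\
 V_k\le\|f_k\|^2-\|e_k\|^2\le2V_k .
\end{gathered}
\label{eq:onestep}
\end{equation}
Two constants will recur:
\begin{equation}
 \beta:=1+\frac r\gamma,\qquad
 \tau:=\frac{N(r+\gamma)}{r^2}+2\ln r+4\gamma .
 \label{eq:const}
\end{equation}

\begin{lemma}[Agentwise shrinkage and visible error]
\label{lem:step}
Under sparse OSAOC, \(|e_{k,i}|\le|f_{k,i}|\) for every \(i\) and \(k\). Moreover, \(\|f\|^2\le\tau V(f)\) for every \(f\) supported in \(\T\).
\end{lemma}

\begin{proof}
If \(|e_{k,i}|>|f_{k,i}|\), then deleting \(i\) from \(S_k\) and keeping \(u_k\) lowers \(J_k\), which is impossible.

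Let \(\phi(s):=(s+\gamma)/s^2\). If \(a\) is the \(s\)th largest positive entry of \(f\), selecting the \(\min\{s,r\}\) largest entries shows that \(a^2\le\phi(\min\{s,r\})V(f)\). The same holds for \(-f\). Since \(\phi\) decreases,
\[
 \|f\|^2\le\Bigl[N\phi(r)+2\sum_{s=1}^r\bigl(\phi(s)-\phi(r)\bigr)\Bigr]V(f).
\]
Now use \(\sum_{s\le r}(1/s-1/r)\le\ln r\) and \(\sum_s s^{-2}\le2\).
\end{proof}

\subsection{Influence Imbalance}

\begin{definition}[Imbalance]
\label{def:kappa}
An instance has \emph{imbalance at most \(\kappa\)} if there are nonnegative vectors \(\pi(0),\ldots,\pi(K)\) with
\[
 F(k)^\top\pi(k+1)\le\pi(k),\qquad 1\le\pi_i(k)\le\kappa\quad(i\in\T).
\]
\end{definition}

These weights are a variant of absolute probability sequences, whose use in quadratic comparison functions is developed in \cite{Touri}. No upper bound is imposed outside \(\T\). Three cases are typical.
\begin{enumerate}
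\item Doubly substochastic matrices have \(\kappa=1\), with \(\pi(k)=\mathbf1\).
\item If the stochastic matrices \(W(k)\) share a positive stationary vector \(\pi\), then both \(W(k)\) and \(\Lambda W(k)\) admit \(\kappa=\max_{\T}\pi_i/\min_{\T}\pi_i\).
\item If all row sums are at most \(\lambda<1\), one may take \(\kappa=N/(1-\lambda)\). Indeed, \(\pi(K)=P\mathbf1\) and \(\pi(k)=P\mathbf1+F(k)^\top\pi(k+1)\) give \(\|\pi(k)\|_1\le N+\lambda\|\pi(k+1)\|_1\).
\end{enumerate}

As is usual in competitive control \cite{GW,Shi}, we use a squared distance to the comparison trajectory as a potential.

\begin{lemma}[Energy inequality]
\label{lem:energy}
Let \(x\) and \(\bar x\) start at the same state and be driven by arbitrary inputs \(v_k\) and \(\bar v_k\) supported in \(\T\). With \(d:=x-\bar x\),
\begin{equation}
 0\le\sum_{k=0}^{K-1}\sum_{i\in\T}\pi_i(k+1)
 \Bigl[d_i(k+1)^2-\bigl(d_i(k+1)-v_{k,i}+\bar v_{k,i}\bigr)^2\Bigr].
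 \label{eq:energy}
\end{equation}
\end{lemma}

\begin{proof}
Write \(\|d\|_\pi^2:=\sum_i\pi_id_i^2\). Substochasticity gives \((Fd)_i^2\le\sum_jF_{ij}d_j^2\), so \(\|F(k)d(k)\|_{\pi(k+1)}\le\|d(k)\|_{\pi(k)}\). Since \(d(k+1)=F(k)d(k)+v_k-\bar v_k\), the \(k\)th term of \eqref{eq:energy} is at least
\(\|d(k+1)\|_{\pi(k+1)}^2-\|d(k)\|_{\pi(k)}^2\). Sum over \(k\) and use \(d(0)=0\).
\end{proof}

\section{The Price of Myopia over Time-Varying Affine Networks}
\label{sec:general}

\subsection{A Full-Horizon Guarantee}

\begin{theorem}[Upper bound]
\label{thm:upper}
On every instance with imbalance at most \(\kappa\),
\begin{equation}
\begin{aligned}
 \Jos&\le\kappa^2\tau
 \Bigl(\sqrt{1+\beta}+\sqrt{1+2\sqrt\beta+(1-1/\kappa)\beta}\Bigr)^2\Jopt\\
 &\le12\,\kappa^2\beta\tau\,\Jopt .
\end{aligned}
\label{eq:upper}
\end{equation}
\end{theorem}

\begin{proof}
Let bars denote an optimal schedule, and suppress time indices. On \(\T\) we have \(d=e-\bar e\) and \(d-v+\bar v=f+\bar v-\bar e\). The \(k\)th term of \eqref{eq:energy} therefore equals
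\[
 \sum_{i\in\T}\pi_i(e_i^2-f_i^2)
 +\sum_{i\in\T}\pi_i\bigl(f_i^2-(f_i+\bar v_i)^2\bigr)
 -2\sum_{i\in\T}\pi_i\bar e_i(v_i-\bar v_i).
\]
Every summand of the first sum is nonpositive by Lemma~\ref{lem:step}. Since \(\pi_i\ge1\), that sum is at most \(-V_k\) by \eqref{eq:onestep}.

Let \(S'\subseteq\bar S_k\) index the positive summands of the second sum, and put \(q_k:=\sqrt{|S'|+\gamma}\,|\bar u_k|\). The set \(S'\) is admissible, so the second sum is at most
\[
 \kappa\Bigl(-2\bar u_k\sum_{i\in S'}f_i-|S'|\bar u_k^2\Bigr)
 \le\kappa\bigl(2q_k\sqrt{V_k}-q_k^2+\gamma\bar u_k^2\bigr).
\]
The third term is at most \(2\kappa\|\bar e_k\|(\sqrt{V_k}+\|\bar v_k\|)\).

Define nonnegative numbers by
\[
 X^2=\sum_kV_k,\quad Q^2=\sum_kq_k^2,\quad Y^2=\sum_k\|\bar e_k\|^2,\quad U^2=\gamma\sum_k\bar u_k^2,
\]
and let \(R:=\sqrt\beta\,U\). Then \(Y^2+U^2=\Jopt\), while \(Q^2\) and \(\sum_k\|\bar v_k\|^2\) are at most \(R^2\). Lemma~\ref{lem:energy} and the Cauchy--Schwarz inequality give
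\[
 X^2\le\kappa\bigl(2XQ-Q^2+U^2+2YX+2YR\bigr).
\]
Completing the square,
\[
\begin{aligned}
 \bigl(X-\kappa(Q+Y)\bigr)^2
 &\le(\kappa^2-\kappa)Q^2+2\kappa^2QY+\kappa^2Y^2+\kappa U^2+2\kappa YR\\
 &\le\kappa^2\bigl[(1-1/\kappa)R^2+4RY+Y^2+U^2\bigr]\\
 &\le\kappa^2\bigl[(1-1/\kappa)\beta+2\sqrt\beta+1\bigr]\Jopt .
\end{aligned}
\]
Also \(Q+Y\le\sqrt{(1+\beta)\Jopt}\). Finally, \(\Jos\le\sum_k\|f_k\|^2\le\tau X^2\), which proves the first inequality. The two square roots in \eqref{eq:upper} are at most \(\sqrt{2\beta}\) and \(2\sqrt\beta\), which proves the second.
\end{proof}

\begin{remark}[Tracking]
Suppose that an infinite sequence of data has imbalance at most \(\kappa\) on every finite horizon. If some schedule has finite total cost, then so does OSAOC, and hence \(e_k\to0\). No contraction hypothesis along the trajectory is needed.
\end{remark}

\subsection{Does a Longer Prediction Horizon Help?}

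The following DeGroot operation is used in two constructions. To \emph{show} at most \(N\) non-target agents for \(L\) steps, swap their opinions with those of distinct targets, apply \(L-1\) identity matrices, and swap back in one further step. All these matrices are symmetric. The shown opinions can be touched, and are charged, in exactly \(L\) steps. The targets' own opinions then return to them.

\begin{theorem}[Deterministic controllers]
\label{thm:det}
Let \(N\ge2r\), \(\kappa\ge1\) and \(H<\infty\). Every deterministic controller with preview \(H\) has ratio at least
\begin{enumerate}
\item[(a)] \((N-r)/\gamma\) on DeGroot instances with symmetric matrices;
\item[(b)] \(\kappa^2(N-r)/(r+\gamma)\) on FJ instances with imbalance at most \(\kappa\).
\end{enumerate}
\end{theorem}

\begin{proof}
The goal is zero. We build each instance by simulating the controller. A matrix will depend only on actions taken more than \(H\) steps earlier, so the simulation defines one fixed instance. A reference schedule for that instance bounds \(\Jopt\).

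(a) The targets start at \(0\), and a large supply of other agents start at \(1\). A round shows \(N\) agents for one step and then waits \(H\) steps.

Each of the first \(\lceil N/r\rceil\) rounds shows unused agents. The controller leaves at least \(r\) of them untouched, and the reference applies \(u=-1\) to \(r\) such agents. Afterwards there is a set \(C\) of \(N-r\) agents whose opinions are \(1\) under the controller and \(0\) under the reference.

Every later round shows \(C\) together with \(r\) unused agents. The reference applies \(u=-1\) to the latter. All its shown opinions are then zero, and it pays \(\gamma\). The controller faces \(N\) ones and leaves at least \(N-r\) untouched, so it pays at least \(N-r\). Take \(N-r\) untouched agents as the next set \(C\). Letting the number of rounds grow proves (a).

(b) Put \(\Pi:=N+(\kappa-1)r\). Besides the targets there are \(N\) buffers, a leader and an anchor. The anchor has susceptibility \(0\) and constant opinion \(0\). The leader has susceptibility \(1-r/\Pi\), and initial and innate opinion \(1\). All other agents have susceptibility \(1\) and start at \(0\). Unless stated otherwise, an agent listens only to the anchor. A round has four parts:
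\begin{enumerate}
\item[(i)] all targets copy the leader;
\item[(ii)] buffer \(i\) copies target \(i\);
\item[(iii)] the buffers keep their opinions \(y_i\) for \(H\) steps;
\item[(iv)] the leader listens to buffer \(i\) with weight \(\omega_i/(\Pi-r)\).
\end{enumerate}
Choose \(N-r\) targets not touched in (i). Set \(\omega_i=\kappa\) on \(r\) of them, called heavy, and \(\omega_i=1\) on the rest of them. Set \(\omega_i=0\) on the other \(r\) targets. Then \(\sum_i\omega_i=\Pi-r\), and the leader's new opinion is \((r+\sum_i\omega_iy_i)/\Pi\).

To check the imbalance, give the leader weight \(\Pi\) before (i) and after (iv). Give target \(i\) weight \(\max\{1,\omega_i\}\) just after (i), and weight \(1\) at other times. Give buffer \(i\) weight \(\omega_i\) between (ii) and (iv), and the anchor weight \(N\) always. All remaining weights are zero. Since \(\sum_i\max\{1,\omega_i\}=\Pi\), these weights satisfy Definition~\ref{def:kappa}.

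Under the controller the leader starts every round at \(1\), so each round costs at least \(N-r\). The reference acts only in (i), on the heavy targets. In the first round it uses \(u=-\Pi/(\kappa r)\), which brings the leader to \(0\). In later rounds it uses \(u=-1/\kappa\), which returns the leader to \(0\) at cost \((r+\gamma)/\kappa^2\). Again let the number of rounds grow.
\end{proof}

\begin{corollary}[Optimal order and optimal constant]
\label{cor:sharp}
Let \(N\ge2r\), and consider the instances with imbalance at most \(\kappa\). For every finite \(H\), the ratio of sparse OSAOC and the infimum of the ratios of deterministic controllers with preview \(H\) are both
\begin{enumerate}
\item[(a)] \(\Theta(\kappa^2N)\), for fixed \(r\) and \(\gamma\);
\item[(b)] \((1+o(1))N/\gamma\), for \(\kappa=1\), fixed \(\gamma\), \(r\to\infty\) and \(r\ln r=o(N)\).
\end{enumerate}
The estimates are uniform in \(H\).
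\end{corollary}

\begin{proof}
Combine Theorems~\ref{thm:upper} and~\ref{thm:det}. In (b), \(\tau=(1+o(1))N/r\), and the squared bracket in \eqref{eq:upper} is \((1+o(1))r/\gamma\).
\end{proof}

\subsection{Randomization and Complete Foresight}

We next make a schedule commit to a sparse solution of a linear system, which the network then checks. Sparse linear systems also underlie the hardness results for static sensor selection in \cite{Ye}. Here the budget additionally makes wrong answers slow to repair, and this determines the size of the gap.

A \emph{test of size \(p\)} consists of a matrix \(A\in\{0,1\}^{q\times2p}\) and a vector \(a\in\{1,3\}^q\). We require \(q\le2p\) and at most six ones in each row and column. The columns are grouped into \(p\) pairs. The test is \emph{solvable} if \(A\xi=a\) for a binary \(\xi\) with exactly one \(1\) in each pair. Call \(\alpha\in\mathbb R^{2p}\) \emph{sparse} if it has at most \(p\) nonzero entries. Row \(i\) is \emph{violated} if \(|(A\alpha-a)_i|\ge1/6\), and \(D(\alpha)\) is the number of violated rows.

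The \emph{random test} has one row per pair. That row has a single one, at a column of the pair chosen by an independent fair coin, and right side \(1\). This test is always solvable.

\begin{lemma}[Hard tests]
\label{lem:test}
There is an absolute constant \(\varepsilon\in(0,1/2]\) with the following properties.
\begin{enumerate}
\item[(a)] In the random test, let \(\alpha\) be a random sparse vector such that each coin is independent of the entries of \(\alpha\) in its pair. Then \(\mathbb ED(\alpha)\ge\varepsilon p\).
\item[(b)] It is NP-hard to distinguish solvable tests from tests with \(D(\alpha)\ge\varepsilon p\) for every sparse \(\alpha\), even if \(p\) must be a multiple of a given fixed integer.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) At least \(p\) entries of \(\alpha\) vanish. Each is selected with probability \(1/2\), and a selected zero violates its row.

(b) Consider formulas in conjunctive normal form with three distinct variables per clause and exactly five clauses per variable. For some \(\varepsilon_0\in(0,1)\), it is NP-hard to distinguish satisfiable formulas from those in which every assignment falsifies at least an \(\varepsilon_0\) fraction of the clauses \cite[Proposition~2.1.2]{Feige}. Taking disjoint copies preserves this gap and will give the divisibility condition.

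Given a formula with \(\mu\) clauses, create a pair for the two literals of each variable and two slack pairs for each clause. Thus \(p=13\mu/5\). For each pair, add a row requiring its entries to sum to \(1\). For each clause, add a row requiring its three literals and the first entries of its two slack pairs to sum to \(3\). This is a test, and it is solvable if the formula is satisfiable.

Let \(\alpha\) be sparse and \(D=D(\alpha)\). A pair with two zero entries violates its row. By sparsity, pairs with two nonzero entries are no more numerous than those with two zeros. Hence all but \(2D\) pairs are \emph{clean}: one entry is zero and the other differs from \(1\) by less than \(1/6\). Round the clean pairs, and assign the remaining variables arbitrarily.

If a clause row is not violated and its five pairs are clean, its rounded sum differs from \(3\) by less than \(5/6+1/6\). The sum is then \(3\), and the clause is satisfied. Each pair meets at most five clause rows, so at most \(11D\) clauses are false. In the negative case this gives \(D\ge\varepsilon_0p/33\). Take \(\varepsilon=\varepsilon_0/33\).
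\end{proof}

\begin{theorem}[Randomized controllers and planners]
\label{thm:hard}
There is an absolute constant \(c>0\) such that the following holds for every fixed \(N,r,\gamma\). On DeGroot instances with symmetric matrices, every randomized controller with a fixed finite preview has ratio at least \(cN/(r+\gamma)\). Unless \(\mathrm P=\mathrm{NP}\), so does every planner.
\end{theorem}

\begin{proof}
Put \(c:=\varepsilon^2/(24\cdot48^2)\). Ratios are at least one, so we may assume \(N\ge6r/\varepsilon\). Let \(H\) be the preview, with \(H=0\) for a planner. Take a test whose size \(p\) is a multiple of \(rN\).

Create a non-target agent for each column and each row. The goal is zero. Targets and column agents start at zero. Row agent \(i\) starts at \(-a_i/(8-\delta_i)\), where \(\delta_i\) is the number of ones in row \(i\). The instance has three phases.
\begin{enumerate}
\item Show the column agents, \(r\) pairs at a time, for one step each. Then wait \(H\) steps. At most \(r\) agents are touched in each of the \(p/r\) showings, so the vector \(\alpha\) of column opinions is sparse.
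\item Apply \(I-\mathcal L/8\), where \(\mathcal L\) is the Laplacian of the bipartite row--column graph of \(A\), with the targets isolated. This matrix is symmetric and stochastic. Row agent \(i\) now holds \((A\alpha-a)_i/8\).
\item Show the row agents in \(B=\lceil q/N\rceil\le3p/N\) groups, for \(N\) steps each.
\end{enumerate}

If the test is solvable, writing a solution with \(u=1\) in the first phase makes all later costs zero. Thus
\begin{equation}
 \Jopt\le p(r+\gamma)/r .
 \label{eq:yes}
\end{equation}

Consider any schedule, and suppose that group \(j\) contains \(D_j\) violated rows. After \(t\) steps of its showing, at least \(D_j-rt\) of these opinions are untouched, and each has modulus at least \(1/48\). Since \(\sum_{t=1}^N(D_j-rt)_+\ge(D_j-r)_+^2/(2r)\), convexity gives
\[
 J\ge\frac{(D(\alpha)-rB)_+^2}{2\cdot48^2\,rB}.
\]
Here \(rB\le\varepsilon p/2\). By Jensen's inequality,
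\begin{equation}
 \mathbb ED(\alpha)\ge\varepsilon p\quad\Longrightarrow\quad\mathbb EJ\ge cpN/r .
 \label{eq:no}
\end{equation}

For a controller, use the random test. Neither \(x(0)\) nor \(K\) depends on the coins, and the coins enter the preview only after \(\alpha\) is fixed. Lemma~\ref{lem:test}(a) gives the hypothesis of \eqref{eq:no}. By averaging, as in \cite{Yao}, the conclusion holds for some fixed outcome of the coins. Compare it with \eqref{eq:yes}.

A planner with ratio below \(cN/(r+\gamma)\) would, by \eqref{eq:yes} and \eqref{eq:no}, produce a sparse \(\alpha\) with \(D(\alpha)<\varepsilon p\) for every solvable test. The instance has polynomial size, so this would decide the problem of Lemma~\ref{lem:test}(b) in polynomial time.
\end{proof}

For fixed \(r\) and \(\gamma\), Theorem~\ref{thm:hard} matches Theorem~\ref{thm:upper} with \(\kappa=1\). In the more common model with a separate amplitude for each selected agent, the match is uniform in \(r\).

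\begin{corollary}[Independent amplitudes]
Allow any input \(v_k\) with at most \(r\) nonzero entries in \(\T\), at effort cost \(\gamma\|v_k\|^2\). On doubly substochastic instances, the one-step rule has ratio at most \(12(1+\gamma)^2N/(\gamma r)\). The lower bounds of Theorem~\ref{thm:hard} hold with the value \(cN/((1+\gamma)r)\).
\end{corollary}

\begin{proof}
The rule sets \(v_i=-f_i/(1+\gamma)\) on a set \(S\) of \(r\) largest \(|f_i|\) \cite{GB}. It shrinks every coordinate. With \(V=\sum_{i\in S}f_i^2/(1+\gamma)\), it satisfies
\[
 \|v\|^2\le V\le\|f\|^2-\|e\|^2,\qquad J_k\le\|f\|^2\le(1+\gamma)(N/r)V .
\]
The proof of Theorem~\ref{thm:upper} now applies with \(\tau=(1+\gamma)N/r\), \(\beta=1+1/\gamma\), \(q_k^2=(1+\gamma)\sum_{i\in S'}\bar v_{k,i}^2\), and \(\gamma\|\bar v_k\|^2\) in place of \(\gamma\bar u_k^2\). The proof of \eqref{eq:no} uses only the budget, and \eqref{eq:yes} becomes \(\Jopt\le(1+\gamma)p\).
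\end{proof}

\section{Full Targeting of Affine-Invariant Profiles}
\label{sec:full}

The preceding lower bounds store opinions outside the target set. We now exclude this and return to a shared amplitude. Call an instance \emph{fully targeted} if \(N=n\), every \(F(k)\) is doubly substochastic, and the goal is a constant vector with \(F(k)g+h(k)=g\). Then
\begin{equation}
 f_{k+1}=F(k+1)e_k .
 \label{eq:hom}
\end{equation}
This class contains consensus tracking on doubly stochastic DeGroot networks, for which \cite{GB} proves exponential convergence.

\subsection{An Upper Bound by Majorization}

Let \(\|x\|_{[s]}\) be the sum of the \(s\) largest values \(|x_i|\). This norm is the maximum of \(\sum_iw_i|x_i|\) over \(0\le w\le\mathbf1\) with \(\mathbf1^\top w\le s\). The transpose of a doubly substochastic \(F\) preserves this set of vectors \(w\), which gives the classical inequality \(\|Fx\|_{[s]}\le\|x\|_{[s]}\) \cite{MOA}. By Lemma~\ref{lem:step} and \eqref{eq:hom}, OSAOC therefore satisfies
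\begin{equation}
 \|f_{k+1}\|_{[s]}\le\|e_k\|_{[s]}\le\|f_k\|_{[s]}\qquad(1\le s\le n).
 \label{eq:major}
\end{equation}
This monotonicity lets us charge the error of OSAOC at time \(t\) to the error of the optimal schedule at a much earlier time, when the two runs differ by only a few actions.

\begin{theorem}[Fully targeted upper bound]
\label{thm:full}
There is an absolute constant \(C\) such that every fully targeted instance satisfies
\[
 \Jos\le C(1+\gamma)\bigl(\sqrt{n/r}+\ln\tau\bigr)\Jopt .
\]
\end{theorem}

\begin{proof}
Let bars denote an optimal schedule. Both runs have the same free error at step zero, so \(\|e_0\|^2\le J_0\le\Jopt\). If \(\Jopt=0\), then \eqref{eq:hom} gives \(\Jos=0\). Otherwise scale so that \(\Jopt=1\). Put \(E:=\sum_{t\ge1}\|f_t\|^2\), so that \(\Jos\le1+E\).

Since \(\|F(k)\|\le1\), \eqref{eq:onestep} gives \(\sum_{j\ge t}V_j\le\|f_t\|^2\). Hence
\begin{equation}
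 \sum_{t\ge1}V_t\le1,\qquad\sum_{t\ge1}tV_t\le E .
 \label{eq:moments}
\end{equation}

\emph{Step 1: comparison with an earlier time.}
A \emph{block} is a multiple \(a\) of the indicator of a set of size \(p_a\in\{1,\ldots,r\}\). It satisfies \(\|a\|_{[s]}=\|a\|\min\{s,p_a\}/\sqrt{p_a}\).

The vector \(v_0-\bar v_0=e_0-\bar e_0\) has norm at most \(2\) and is a sum of at most three blocks with disjoint supports. By \eqref{eq:moments}, \(\sum_{j\ge1}\|v_j\|^2\le1\). From \(\bar v_j=\bar e_j-F(j)\bar e_{j-1}\) we get \(\sum_{j\ge1}\|\bar v_j\|^2\le4\).

Fix \(1\le k\le t<K\). By \eqref{eq:hom}, \(e_{k-1}-\bar e_{k-1}\) is a sum of images of at most \(3k\) of these blocks under doubly substochastic matrices. The squared norms of the blocks sum to at most \(9\), so
\begin{equation}
 \sum_a\|a\|\le\sqrt{27k}.
 \label{eq:blocks}
\end{equation}
Put \(\mu_s:=\|f_t\|_{[s]}/s\) and \(\bar\mu_s:=\|\bar e_{k-1}\|_{[s]}/s\). By \eqref{eq:major} and the triangle inequality,
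\[
 \mu_s\le\bar\mu_s+\delta_s,\qquad
 \delta_s:=\sum_a\|a\|\frac{\min\{s,p_a\}}{s\sqrt{p_a}} .
\]

There is a second bound on \(\mu_s\). Any \(j\le r\) entries of \(f_t\) with a common sign have moduli summing to at most \(\sqrt{(1+\gamma)jV_t}\). Split the largest entries by sign, and use that \(\mu_s\) is nonincreasing in \(s\). This gives
\[
 \mu_s^2\le\frac{GV_t}{\min\{s,r\}},\qquad G:=2(1+\gamma).
\]
Hardy's inequality \cite[Theorem~326]{HLP} says that the running averages of a nonnegative sequence have at most twice its Euclidean norm. Thus \(\sum_s\bar\mu_s^2\le4\|\bar e_{k-1}\|^2\). Since \(\|f_t\|^2\le\sum_s\mu_s^2\),
\begin{equation}
 \|f_t\|^2\le8\|\bar e_{k-1}\|^2
 +2\sum_{s=1}^n\min\Bigl\{\delta_s^2,\frac{GV_t}{\min\{s,r\}}\Bigr\}.
 \label{eq:split}
\end{equation}

\emph{Step 2: three ranges of \(s\).}
Put \(Q:=(4\tau)^2\). Call an index \(s\le r\) \emph{near} if \(p_a/Q\le s\le Qp_a\) for one of the blocks, and \emph{far} otherwise. The reciprocals of the integers in one such interval sum to at most \(1+2\ln Q\). Near indices therefore contribute at most
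\[
 3k(1+2\ln Q)GV_t
\]
to the sum in \eqref{eq:split}. For each block,
\[
 \sum_{s\ \rm far}\frac{\min\{s,p_a\}^2}{s^2p_a}
 \le\sum_{s<p_a/Q}\frac1{p_a}+\sum_{s>Qp_a}\frac{p_a}{s^2}\le\frac3Q .
\]
By Minkowski's inequality and \eqref{eq:blocks}, far indices contribute at most \(81k/Q\).

For \(s>r\) we have \(\delta_s\le\sqrt{27kr}/s\). Since \(\int_0^\infty\min\{y^2/s^2,z^2\}\,ds=2yz\) for \(y,z\ge0\), these indices contribute at most
\begin{equation}
 \min\bigl\{GV_t\,n/r,\ 2\sqrt{27kGV_t}\bigr\}.
 \label{eq:tail}
\end{equation}

\emph{Step 3: summation over time.}
Let \(\ell\) be a positive integer and choose \(k=k_t:=\lceil t/\ell\rceil\). By \eqref{eq:moments},
\[
 \sum_{t\ge1}k_tV_t\le X:=1+E/\ell .
\]
For \(t\ge4\tau\), Lemma~\ref{lem:step} gives \(\|f_t\|^2\le tV_t/4\). For \(t<4\tau\), use \eqref{eq:split}. Each value of \(k_t\) occurs at most \(\ell\) times, so the first terms sum to at most \(8\ell\). Including the factor \(2\) in \eqref{eq:split}, the near terms sum to at most \(6(1+2\ln Q)GX\), and the far terms to at most \(162\).

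When \(t\ge8Gn/r\), twice the quantity \eqref{eq:tail} is at most \(tV_t/4\). Over the remaining times, the Cauchy--Schwarz inequality and \(X\ge1\) bound the sum of these doubled terms by
\[
 4\sqrt{27G\cdot(8Gn/r)\cdot X}\le59\,G\sqrt{n/r}\;X .
\]
Each time \(t\) has produced at most one term \(tV_t/4\). With \(Z:=G(6+12\ln Q+59\sqrt{n/r})\), we obtain
\[
 E\le E/4+8\ell+162+Z(1+E/\ell).
\]
Taking \(\ell=\lceil4Z\rceil\) gives \(E\le66Z+340\), which proves the theorem.
\end{proof}

\subsection{The Square-Root Term}

\begin{theorem}[Fully targeted lower bounds]
\label{thm:fulllower}
There is an absolute constant \(c'>0\) such that every randomized causal controller has ratio at least \(c'\sqrt{n/r}/(1+\gamma)\) on fully targeted instances with \(n\) agents. For fixed \(r\) and \(\gamma\), unless \(\mathrm P=\mathrm{NP}\), no planner has a smaller ratio for all sufficiently large \(n\).
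\end{theorem}

\begin{proof}
Take a test of size \(p=rm\), with \(m\ge8/\varepsilon\), and divide its pairs into \(m\) groups of \(r\). We build an FJ instance with zero goal, zero innate opinions and \(K=m^2\). There are \(2r\) \emph{gates} of susceptibility \(0\), starting at zero. Each row \(i\) has \(m\) \emph{copies} of susceptibility \(1\), starting at \(-a_i/6\). This uses at most \(4rm^2\) agents. Any further agents are isolated and start at zero.

At step \(j\in\{1,\ldots,m\}\), identify the gates with the columns of group \(j\). Let \(c_i(j)\) count the ones of row \(i\) in the first \(j\) groups. In \(W(j)\), join a gate to every copy of row \(i\) whenever the corresponding entry of \(A\) is one, with symmetric weight \(1/(6m+c_i(j))\). Off-diagonal row sums are at most one, and the remainder goes on the diagonal. At all other steps \(W(k)=I\). The instance is fully targeted.

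A gate's opinion at time \(j\) is the input it received at step \(j-1\). Let \(m\alpha\) collect these opinions for \(j=1,\ldots,m\). Then \(\alpha\) is sparse. An untouched copy of row \(i\), with opinion \(y\), obeys
\[
 (6m+c_i(j))\,y(j+1)=(6m+c_i(j-1))\,y(j)+m\sum_{l\in\text{group }j}A_{il}\alpha_l .
\]
After step \(m\) it holds \(m(A\alpha-a)_i/(6m+c_i(m))\). If the row is violated, this has modulus at least \(1/72\).

If the test is solvable, write a solution on the gates with \(u=m\) at steps \(0,\ldots,m-1\). The copies stay in \([-1/2,0]\), and all opinions vanish after step \(m\). Hence \(\Jopt\le2(r+\gamma)m^3\).

For any schedule and \(m\le k<K\), counting untouched copies gives
\[
 J_k\ge72^{-2}\bigl(mD(\alpha)-r(k+1)\bigr).
\]
There are at least \(\varepsilon m^2/4\) indices with \(m\le k\le\varepsilon m^2/2-1\). Therefore \(\mathbb ED(\alpha)\ge\varepsilon rm\) implies \(\mathbb EJ\ge\varepsilon^2rm^4/(8\cdot72^2)\). This is at least a constant multiple of \(m/(1+\gamma)\) times the bound on \(\Jopt\).

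For a causal controller, take \(m=\lfloor\sqrt{n/(4r)}\rfloor\) and the random test. If \(m<8/\varepsilon\), the claim is trivial for small \(c'\). Otherwise the coins of group \(j\) first appear in \(F(j)\), after the entries of \(\alpha\) in that group are fixed. Thus Lemma~\ref{lem:test}(a) applies. For a planner, take \(n=4rm^2\) and apply Lemma~\ref{lem:test}(b) as in Theorem~\ref{thm:hard}, using the divisibility condition to make \(m\) a large enough integer.
\end{proof}

\begin{remark}[A fixed network]
For OSAOC itself the square root appears without time variation. Let \(W=\mathbf1\mathbf1^\top/n\), \(x(0)=\mathbf1\), \(g=0\), \(r\le n/2\) and \(K=\lceil n/r\rceil\). OSAOC lowers the mean by at most a fraction \(r/n\) per step and pays \(\Omega(n^2/r)\). A schedule that overshoots, applying \(u=-n/(rm)\) to \(r\) agents for \(m=\lceil\sqrt{n/r}\rceil\) steps, pays at most \((2+\gamma)nm\).
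\end{remark}

\subsection{The Iterated Logarithm}

Even without a budget, OSAOC needs many steps to remove errors of many different magnitudes. With foresight, the network can be used to spread one action over several magnitudes.

\begin{proposition}[Loss at large budgets]
\label{prop:loglog}
There is an absolute constant \(c''>0\) such that, for all sufficiently large \(r\) and all \(n\ge r\), some fully targeted DeGroot instance with symmetric matrices has
\[
 \Jos\ge c''\,\frac{\ln\ln r}{1+\gamma}\,\Jopt>0 .
\]
\end{proposition}

\begin{proof}
Let \(\nu\) be the largest integer such that \(L:=\nu2^\nu\) satisfies \(3\cdot4^L\le r\). Then \(\nu=\Theta(\ln\ln r)\), and we may assume \(\nu\ge4\). Set \(g=0\) and \(K=L\).

For \(1\le j\le L\), \emph{level \(j\)} consists of \(4^j\) agents with opinion \(2^{-j}\), so it has squared norm one. For \(0\le i<2^\nu\), the \emph{reservoir} \(R_i\) consists of \(2^{\nu+1}4^{i\nu}\) agents with opinion zero. There are at most \(3\cdot4^L\) such agents in all. The rest are isolated and start at zero.

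At step \(2i+1\), for each \(1\le l\le\nu\), join every agent of level \(i\nu+l\) to every agent of \(R_i\) with symmetric weight \(\theta_l/|R_i|\), where \(\theta_l:=1/(1+2^l)\le1/3\). A reservoir agent has off-diagonal weight at most \(2^{-\nu-1}\sum_l2^l\le1\). The remainder of each row goes on the diagonal. All other steps use the identity.

A reference schedule adds \(-2^{-i\nu}\) to \(R_i\) at step \(2i\). The next matrix annihilates the \(\nu\) associated levels, because
\[
 (1-\theta_l)2^{-i\nu-l}-\theta_l2^{-i\nu}=0 .
\]
The agents of \(R_i\) then share an opinion of modulus at most one, which the action at step \(2i+1\) removes. A loaded reservoir has squared norm \(2^{\nu+1}\le L\). Each of the first \(2^{\nu+1}\) steps thus costs at most \(2L+\gamma\), and later steps cost nothing. Hence \(\Jopt\le2(2+\gamma)L^2/\nu\).

Now consider OSAOC. The \(s\)th largest initial opinion is at most \(\sqrt{4/(3s)}\). By \eqref{eq:major}, \(V_k\le\max_s\|x(0)\|_{[s]}^2/s\le16/3\). By \eqref{eq:onestep}, each action removes less than \(11\) from the squared norm. By Lemma~\ref{lem:step}, no action increases a modulus, so each reservoir is still zero when it is used. The network therefore multiplies each level opinion just once, by a factor of at least \(2/3\). It follows that
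\[
 \|e_k\|^2\ge4L/9-11(k+1).
\]
Summing over \(k+1\le L/50\) gives \(\Jos\ge L^2/500\). In particular \(\Jopt>0\), by Theorem~\ref{thm:full}.
\end{proof}

\begin{corollary}[Exact order for all budgets]
\label{cor:full}
Fix \(\gamma>0\). Uniformly over \(n\ge3\) and \(1\le r\le n\), the ratio of sparse OSAOC on fully targeted instances is
\[
 \Theta\bigl(\sqrt{n/r}+\ln\ln n\bigr).
\]
For \(r\le n/(\ln\ln n)^2\), this order is optimal among randomized causal controllers.
\end{corollary}

\begin{proof}
By \eqref{eq:const}, \(\ln\tau=O(\sqrt{n/r}+\ln\ln n)\), so Theorem~\ref{thm:full} gives the upper bound. If \(r<\sqrt n\), the square-root term dominates up to a constant. Otherwise \(\ln\ln r\ge\ln\ln n-\ln2\). The remaining claims follow from Theorem~\ref{thm:fulllower} and Proposition~\ref{prop:loglog}.
\end{proof}

\section{Competitive Welfare Loss over the Full Horizon}
\label{sec:game}

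Consider the \(M\)-player game of \cite{GB}. Player \(m\) has a target set \(\T_m\) with projector \(P_m\), goals \(g_m(k)\), a budget \(r_m\) and a penalty \(\gamma_m\). Target sets may overlap and goals may conflict. The input in \eqref{eq:dyn} is \(\sum_mb_mu_m\), and at step \(k\) player \(m\) pays
\[
 \|e_m\|^2+\gamma_mu_m^2,\qquad e_m:=P_m\bigl(x(k+1)-g_m(k)\bigr).
\]
In this section subscripts denote players, and time indices are suppressed. An \emph{instantaneous best-response equilibrium} (IBRE) is a pure Nash equilibrium of this stage game, with deviations in both support and amplitude. One exists at every state \cite{GB}.

Let \(J_\Sigma\) be the sum of all costs over players and steps. Let \(\Jopt_\Sigma\) be its minimum over joint schedules chosen with knowledge of the entire future. Let \(\beta\) and \(\tau\) be the maxima over players of the constants in \eqref{eq:const}.

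\begin{theorem}[Dynamic price of anarchy]
\label{thm:game}
Suppose that the imbalance on \(\bigcup_m\T_m\) is one, as holds for doubly substochastic matrices. If an arbitrary IBRE is played at every step, then
\[
 J_\Sigma\le4\beta^3\tau\,\Jopt_\Sigma .
\]
\end{theorem}

\begin{proof}
Put \(\theta:=\beta-1\), so that \(r_m\le\theta\gamma_m\). At an IBRE, player \(m\) plays an OSAOC action for the free error \(f_m=e_m-b_mu_m\). Let \(V_m\) be the corresponding value of \(V\). The first-order condition and \eqref{eq:onestep} give
\[
 b_m^\top e_m=-\gamma_mu_m,\qquad V_m\le(r_m+\gamma_m)u_m^2\le\beta\gamma_mu_m^2 .
\]
Optimality of the support also bounds the error seen by any other admissible support \(\bar b_m\):
\[
 |\bar b_m^\top e_m|\le\sqrt{(r_m+\gamma_m)V_m}+r_m|u_m|\le(1+2\theta)\gamma_m|u_m| .
\]

Let bars denote an optimal joint schedule. Apply Lemma~\ref{lem:energy} on the union of the target sets, where \(\pi_i=1\). Since \(y^2-(y-w)^2\le2yw\) and \(P_md(k+1)=e_m-\bar e_m\),
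\[
 0\le\sum_k\sum_m(b_mu_m-\bar b_m\bar u_m)^\top(e_m-\bar e_m).
\]
The goals have cancelled player by player. Let \(U^2\), \(\bar U^2\) and \(Y^2\) be the sums over \(k\) and \(m\) of \(\gamma_mu_m^2\), \(\gamma_m\bar u_m^2\) and \(\|\bar e_m\|^2\). Expanding and using the Cauchy--Schwarz inequality gives
\[
 U^2\le\sqrt\theta\,UY+(1+2\theta)U\bar U+\sqrt\theta\,\bar UY .
\]
Since \(Y^2+\bar U^2=\Jopt_\Sigma\), the right side is at most
\[
 \tfrac12U^2+\tfrac12\bigl[\theta+(1+2\theta)^2+\sqrt\theta\bigr]\Jopt_\Sigma .
\]
The bracket is at most \(4(1+\theta)^2\), so \(U^2\le4\beta^2\Jopt_\Sigma\). By Lemma~\ref{lem:step}, each stage cost of player \(m\) is at most \(\tau V_m\le\tau\beta\gamma_mu_m^2\). Hence \(J_\Sigma\le\tau\beta U^2\).
\end{proof}

For bounded budgets and penalties in a fixed compact subset of \((0,\infty)\), the factor is \(O(\max_m|\T_m|)\). It does not depend on \(M\), \(n\), \(K\), the goals or the choice of equilibria. Theorem~\ref{thm:hard} is the case \(M=1\), and it extends to any \(M\) by adding players whose targets are isolated and already at their goals. Thus a central coordinator with finite preview cannot improve this worst-case order. Unless \(\mathrm P=\mathrm{NP}\), a central planner cannot either.

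\begin{remark}[Individual guarantee]
Absorb the opponents' realized inputs into \(h(k)\). For any imbalance, Theorem~\ref{thm:upper} then compares each player's cumulative cost with its best full-horizon reply to those fixed inputs. Repeated IBRE play is therefore an approximate open-loop equilibrium of the dynamic game, with the factor \eqref{eq:upper} computed for each player.
\end{remark}

\section{Conclusion}

For fixed budget and penalty, the worst-case price of myopia of sparse OSAOC has order \(\kappa^2N\). On doubly substochastic networks, this is also the limit for randomized finite-preview control and, unless \(\mathrm P=\mathrm{NP}\), for polynomial-time planning. Selfish play on such networks does not change the order. With full targeting and an invariant goal, the price falls to order \(\sqrt{n/r}+\ln\ln n\).

These are worst-case statements, and the lower bounds for general controllers use specially constructed time-varying networks. On a particular network, planning can help substantially. Some gaps also remain. When \(r\) grows at fixed \(\gamma\) in the shared-amplitude model, the lower bound of order \(N/r\) for randomized controllers and planners does not match the deterministic value \(N/\gamma\). Under full targeting, we have not determined the value of a positive preview, and the iterated logarithm is proved necessary only for OSAOC. Finally, the social bound of Theorem~\ref{thm:game} is proved only for imbalance one.

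\end{document}
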